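# Minimal Diversity of Naive Extensions under Collective Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extensions of an argumentation framework represent alternative viewpoints, and their symmetric difference measures how much two viewpoints disagree. We ask whether a small framework can have many viewpoints of which every two disagree substantially.

For naive semantics we show that it cannot, even with collective attacks of unbounded size. Consider a framework with $n$ arguments and total size $N$ whose naive extensions are pairwise at distance at least $k$. We prove that it has at most $2^{O((n/k)\log^6N)}$ of them. The exponent is optimal up to the polylogarithmic factor. We also prove that size $2^{\Omega(n)}$ is necessary for the naive extensions to form a code of constant rate and linear distance. Both results hold verbatim for the maximal independent sets of arbitrary hypergraphs. Under six other standard semantics, ordinary Dung frameworks already realize such codes. Finally, we find two naive extensions at distance less than $k$, if they exist, in time $2^{O((n/k)\log^7N)}$. Under the Exponential Time Hypothesis, this exponent is also optimal up to the polylogarithmic factor.

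## 1 Introduction

Abstract argumentation [8] describes a debate by its arguments and attacks, and a semantics selects the acceptable sets of arguments, called *extensions*. Fichte, Hecher, Mahmood and Wang [12] proposed the distance $|S\triangle T|$ between extensions as a measure of disagreement that is finer than the number of extensions. They classified several problems about large diversity and left minimal diversity open. They also suggested carrying the notion over to inconsistent databases and logic-based argumentation. In both settings a conflict may involve many items at once, and the basic viewpoints are the maximal consistent sets. These are the naive extensions of a framework with *collective attacks* [20].

Their proposal raises a structural question: *can diversity and multiplicity both be large?*

**Example 1.** A committee faces $m$ independent decisions, each between two options. Every option is backed by $p$ arguments, which attack the arguments for the rival option. There are $n=2mp$ arguments and $M=2^m$ naive extensions. The closest ones are at distance $2p=n/\log M$.

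This is a repetition code, and coding theory suggests improving it with parity checks. Under stable semantics that works, because sets violating a check can be discarded. Under naive semantics, such a set drops some arguments and grows into a further extension. The new extensions must then be far from each other too. ◁

We show that no system of checks improves on Example 1 by more than a factor polylogarithmic in the size of the framework.

**Contributions.**

1. Every framework with $n$ arguments, size $N$ and $M\ge2$ naive extensions has two at distance $O(n\log^6N/\log M)$. Some extension even has $\Omega(\log M/\log^5N)$ others this close. The attacks are unrestricted (Theorem 5, Corollary 6).
2. Suppose all naive extensions are pairwise at linear distance. Then having exponentially many requires exponential size (Corollary 13). If attacks have bounded size, there are only polynomially many (Theorem 14).
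3. These bounds fail for admissible, complete, stable, preferred, semi-stable and stage semantics (Theorem 15).
4. For naive semantics, we determine the exponent of the time needed to find two close extensions, up to a polylogarithmic factor and assuming the Exponential Time Hypothesis (Theorems 16 and 17).

| Semantics | Conflict size | Pairwise distance | Bound on $\log M$ | Theorem |
|---|---|---|---|---|
| naive | arbitrary | $\ge k$ | $O((n/k)\log^6N)$ | 5 |
| naive | $\le r$ | $\ge k$ | $O(r^3(n/k)\log^3k)$ | 5 |
| naive | arbitrary | $\ge\delta n$, fixed $\delta$ | $O(\log N\cdot\log(2+n/\log N))$ | 12 |
| naive | bounded | $\ge\delta n$, fixed $\delta$ | $O(\log n)$ | 14 |
| the six above | $\le2$ | $\ge\delta n$, some $\delta>0$ | $\Omega(n)$ is attained | 15 |

*Table 1: The number $M$ of extensions when all of them are far apart.*

Statements marked (⋆) are proved in the appendix.

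**Related Work.** Moon and Moser [19] determined the largest number of maximal independent sets of a graph. Farber, Hujter and Tuza [11] and Alekseev [1] bounded this number through induced matchings. Yolov [24] extended their approach to hypergraphs of bounded rank. His is the closest counting result, and we use it for Theorem 14. Its exponent grows exponentially with the rank, so our main theorem takes a different route. None of these bounds involves distances.

Gadouleau, Richard and Riis [13] treat the fixed points of Boolean networks as codes. Dvořák, Fandinno and Woltran [9] show that collective attacks realize every non-empty antichain under naive semantics. Our results bound the size of such realizations from below.

The main proof borrows several ideas. Forcing sets are a form of teaching sets [14]. Claim 9 is modelled on Håstad's multi-switching lemma [15]. Claim 10 is an Occam argument [2], and its combination with short conflicts resembles the coding lemma of Paturi, Pudlák and Zane [21]. The algorithm uses halving [18], which Boros and Makino [3] applied to hypergraph dualization.

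## 2 Preliminaries

Logarithms are binary, and $[t]=\{1,\dots,t\}$.

**Complexity.** By the sparsification lemma [16], the Exponential Time Hypothesis (ETH) implies that 3-SAT has no $2^{o(\nu)}$-time algorithm, where $\nu$ counts variables and clauses together.

**Abstract Argumentation.** A *framework with collective attacks* (SETAF) is a pair $F=(A,R)$. Here $A$ is a finite set of arguments, and $R$ consists of attacks $(B,a)$ with $\emptyset\ne B\subseteq A$ and $a\in A$. The sets $B\cup\{a\}$ are the *conflicts*, and $\mathcal E$ denotes their family. Every family of non-empty sets arises in this way.

A set is *conflict-free* if it contains no conflict. It is a *naive extension* if it is inclusion-maximal with this property. We write
$$n=|A|,\qquad N=n+\sum_{E\in\mathcal E}|E|,\qquad r=\max_{E\in\mathcal E}|E|,\qquad M=|\mathrm{nai}(F)|.$$
We call $N$ the *size* and $r$ the *rank*. In upper bounds we assume $M\ge2$, so $n,r\ge2$ and $N\ge4$. Put $\lambda=\lceil\log(N+1)\rceil\ge3$.

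An *AF* is a SETAF in which every attacking set is a singleton. We need the other semantics only for AFs. The *range* of a set consists of its members and the arguments they attack. A conflict-free set is

- *admissible* if it attacks all its attackers;
- *complete* if it is admissible and contains every argument whose attackers it all attacks;
- *preferred* if it is a maximal admissible set;
- *stable* if its range is $A$;
- *semi-stable* if it is admissible and has maximal range among admissible sets;
- *stage* if it has maximal range among conflict-free sets.

Let $\Sigma$ be the set of these six semantics.

**Set Systems.** For $0<y\le n$, at most $(3n/y)^y$ subsets of $A$ have at most $y$ elements. Hence, for $k\geq 1$ and all $y\ge n/k$,
$$|\{Z\subseteq A:|Z|\le y\}|\le(3k)^y.\tag{1}$$
A family *shatters* $X$ if every subset of $X$ equals $S\cap X$ for some member $S$. By the Sauer–Shelah lemma [22], a family that shatters no set larger than $m$ has at most $\sum_{i\le m}\binom ni$ members.

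## 3 Minimal Diversity and Forcing

Following [12], let $d(S,T)=|S\triangle T|$.

**Definition 2.** A framework is *$k$-separated* under a semantics if any two distinct extensions have distance at least $k$. The semantics is naive unless stated otherwise. More generally, let
$$D_k=\max_{S\in\mathrm{nai}(F)}|\{T\in\mathrm{nai}(F):0<d(S,T)<k\}|.$$
Thus $F$ is $k$-separated exactly when $D_k=0$.

The decision problem behind minimal diversity is the following.

> $\mathsf{Close}_\sigma$
>
> **Input:** a framework $F$ and an integer $2\le k\le n$.
>
> **Question:** are there two distinct $\sigma$-extensions at distance less than $k$?

Two constructions limit what an upper bound can say.

**Example 3.** (a) Take $\lfloor n/k\rfloor$ disjoint stars with $k$ arguments each, and pad with isolated arguments. This AF is $k$-separated, has size $O(n)$, and satisfies $\log M=\lfloor n/k\rfloor$.

(b) Take a binary code with $2^k$ words, distance at least $k$ and length $O(k)$, as given by the Gilbert–Varshamov bound. Represent each word by its set of literals. Declare as conflicts the minimal sets contained in no word. The naive extensions are then exactly the words. Disjoint copies give $k$-separated SETAFs with $\log M=\Omega(n)$, $r=O(k)$ and $\log N=O(k+\log n)$. Taking $k\ge\log n$ shows that a bound in terms of $n/k$ needs at least one factor $\log N$, or one factor $r$. ◁

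Our proofs describe an extension by a few sets that leave no other choice.

**Definition 4.** A *reason* is a singleton $\{a\}\subseteq A$ or a set $E\setminus\{a\}$ with $a\in E\in\mathcal E$. A *$j$-union* is a union of at most $j$ reasons. A set $Y$ *forces* $L$ if $L$ is the only naive extension containing $Y$. For conflict-free $Y$, let $\varphi(Y)$ be the least size of a naive extension containing $Y$.

There are at most $N$ reasons, and hence at most $2^{\lambda j}$ many $j$-unions. Every conflict-free set lies in a naive extension. Therefore:
$$\text{if $Y$ forces $L$ and $W\not\subseteq L$, then $Y\cup W$ contains a conflict.}\tag{2}$$

For a naive extension $S$ and an argument $a$, fix a reason $\rho_S(a)\subseteq S$ as follows. If $a\in S$, take $\{a\}$. Otherwise take $E\setminus\{a\}$ for a conflict $E\subseteq S\cup\{a\}$. Then:
$$\text{every naive extension containing $\rho_S(a)$ agrees with $S$ on $a$.}\tag{3}$$

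## 4 The Number of Diverse Extensions

### 4.1 Naive Semantics

**Theorem 5.** *There is an absolute constant $C\ge1$ such that every SETAF and every integer $2\le k\le n$ satisfy*

1. $\log M\le C\log^5N\cdot\big(D_k+\frac nk\log N\big)$,
2. $\log M\le C\,r^2\log^3k\cdot\big(D_k+\frac nk\,r\big)$.

**Corollary 6.** *If $M\ge2$, some naive extension has at least $\lceil\log M/(2C\log^5N)\rceil$ other naive extensions within distance $\kappa=2Cn\log^6N/\log M$.*

*Proof.* If $\kappa>n$, all $M-1\ge\log M$ other extensions qualify. Otherwise $2\le\kappa\le n$, and Theorem 5(1) with $k=\lceil\kappa\rceil$ gives $D_k\ge\log M/(2C\log^5N)$. ∎

The proof of Theorem 5 has three steps. First, the smallest extensions containing a given set are cheap to force. Second, this lets us approximate an arbitrary extension, on any prescribed set of arguments, by one with a short description. Third, such approximations exclude large shattered sets.

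**Lemma 7.** *Let $Y$ be conflict-free, and let $L\supseteq Y$ be naive with $|L|\le\varphi(Y)+k/2$. There is a set $P=P_0\cup P_1\subseteq L$ such that $Y\cup P$ forces $L$ and*

1. *$|P_0|\le D_k$ and $|P_1|\le4rn/k$;*
2. *for every integer $j\ge0$, some $j$-union $Z\subseteq L$ satisfies $|P_1\setminus Z|\le n\exp(-jk/(4n))$.*

*Proof.* Choose an inclusion-minimal $P\subseteq L\setminus Y$ such that $Y\cup P$ forces $L$. By (2), every $a\notin L$ has a reason $B_a\subseteq Y\cup P$ such that $B_a\cup\{a\}$ is a conflict.

By minimality, each $u\in P$ has a naive extension $T_u\ne L$ containing $Y\cup(P\setminus\{u\})$. It omits $u$, so the $T_u$ are distinct. Let $P_0$ consist of those $u$ with $d(T_u,L)<k$, and let $P_1=P\setminus P_0$. Then $|P_0|\le D_k$.

Let $u\in P_1$. Since $T_u\supseteq Y$, we have $|T_u|\ge|L|-k/2$. Together with $d(T_u,L)\ge k$, this gives $|T_u\setminus L|\ge k/4$. For each $a\in T_u\setminus L$ we have $B_a\not\subseteq T_u$, and therefore $u\in B_a$.

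So every element of $P_1$ lies in $B_a$ for at least $k/4$ arguments $a$. Double counting gives $|P_1|k/4\le rn$. Also, for every $P'\subseteq P_1$, some $B_a$ contains at least a $k/(4n)$ fraction of $P'$. Choosing $j$ reasons greedily proves the second statement. ∎

Put
$$z=D_k+\lceil4\lambda n/k\rceil,\qquad z'=D_k+\lceil4rn/k\rceil.$$
Apply Lemma 7 to a smallest extension containing $Y$, and note that $n\exp(-\lambda)<1$. We obtain:

**(F)** *Every conflict-free $Y$ has a $z$-union $Z$ such that $Y\cup Z$ forces a naive extension. The same holds with a set $Z$ of at most $z'$ arguments.*

We have no control over which extension is forced. To approximate a given $S$, we let $Y$ consist of random reasons from $S$. The set $Z$ may be incompatible with $S$ and may depend on the whole sample. The next proof shows that there are too few choices of $Z$ for this to matter.

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. Let $S$ be naive and $\emptyset\ne X\subseteq A$. Each of the following two families contains a set that forces a naive extension $L$ with $|(L\triangle S)\cap X|\le|X|/4$:*

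1. *the $C_1\lambda^3z$-unions;*
2. *the sets of at most $C_1r^2z'\log k$ arguments.*

*Proof of Statement 1.* Write $\rho=\rho_S$ and set
$$b=2\lambda,\qquad h=2\lambda z,\qquad s=8(h+3),\qquad t=16bs.$$
Let $\mathcal Z$ be the family of $2z$-unions, so $|\mathcal Z|\le2^h$.

Call an argument *popular* if it lies in $\rho(w)$ for more than a $1/(4t)$ fraction of the $w\in X$. The union of $\rho(w)$ over $4\lambda t$ independent uniform $w\in X$ misses a given popular argument with probability at most $\exp(-\lambda)<1/n$. We can therefore fix a $4\lambda t$-union $Y_0\subseteq S$ containing all popular arguments.

Draw $w_1,\dots,w_t$ independently and uniformly from $X$. Put
$$Q_i=\rho(w_i),\qquad Q_I=\bigcup_{i\in I}Q_i,\qquad Y=Y_0\cup Q_{[t]}\subseteq S.$$

The first claim says that, apart from a common exceptional set of samples, each conflict needs only a few samples, however large it is.

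**Claim 9.** *With probability at least $7/8$, every $z$-union $Z$ has a set $J\subseteq[t]$ with $|J|\le bz$ and the following property. For every conflict $E$ and reason $W$ with $E\subseteq Y\cup Z\cup W$, there is $I\subseteq[t]$ with $|I|\le b$ and*
$$E\subseteq Y_0\cup Z\cup Q_J\cup Q_I\cup W.$$

*Proof of Claim.* Order $A$ linearly. A *target* is a set $E\setminus W$, where $E$ is a conflict and $W$ a reason. There are at most $2^{2\lambda}$ targets.

A *$q$-trail* for $Z$ consists of targets $U_1,\dots,U_q$ and distinct indices $i_1,\dots,i_{qb}\in[t]$ such that, for each $\ell\le qb$, the set
$$U_{\lceil\ell/b\rceil}\setminus(Y_0\cup Z\cup Q_{i_1}\cup\dots\cup Q_{i_{\ell-1}})$$
is non-empty and its least element belongs to $Q_{i_\ell}$.

Fix $Z$, the targets and the indices, and reveal the samples in the order $i_1,i_2,\dots$. At step $\ell$, the least element is determined by the earlier samples and is not popular. So the step succeeds with conditional probability at most $1/(4t)$. The probability that some $z$-union has a $z$-trail is thus at most
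$$2^{\lambda z}\cdot2^{2\lambda z}\cdot t^{bz}\cdot(4t)^{-bz}=2^{-\lambda z}\le\tfrac18.$$

Suppose there is no such trail. Given $Z$, take a $q$-trail with $q$ as large as possible, allowing $q=0$. Then $q<z$. Let $J$ be its set of indices.

Given $E$ and $W$ as in the claim, try to continue the trail with the target $E\setminus W\subseteq Y\cup Z$. While part of this target is uncovered, its least uncovered element lies in some $Q_i$. That index is necessarily new, and we append it. By maximality of $q$, the target is covered after fewer than $b$ steps. Let $I$ consist of the appended indices. ∎

Independently of the samples, choose a uniform $s$-element set $H\subseteq[t]$. For $Z^*\in\mathcal Z$, define
$$\mathrm{Bad}(Z^*)=\{w\in X: Y_0\cup Q_{[t]\setminus H}\cup Z^*\cup\rho(w)\text{ contains a conflict}\}.$$

**Claim 10.** *With probability at least $7/8$, every $Z^*\in\mathcal Z$ for which $Y\cup Z^*$ is conflict-free satisfies $|\mathrm{Bad}(Z^*)|<|X|/8$.*

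*Proof of Claim.* Condition on $H$ and the samples outside $H$. This determines all the sets $\mathrm{Bad}(Z^*)$, while the samples in $H$ remain independent and uniform. If $Y\cup Z^*$ is conflict-free, none of these $s$ samples lies in $\mathrm{Bad}(Z^*)$. For a set of density at least $1/8$, this has probability at most $\exp(-s/8)$. A union bound gives failure probability at most $2^h\exp(-h-3)\le1/8$. ∎

We now combine the claims. Using (F), choose a $z$-union $Z$, as a function of $Y$, such that $Y\cup Z$ forces some $L$. Let $\Delta=(L\triangle S)\cap X$. For $w\in\Delta$, statement (3) gives $\rho(w)\not\subseteq L$. By (2), the set $Y\cup Z\cup\rho(w)$ then contains a conflict.

Condition on samples for which the conclusion of Claim 9 holds. We get a set $J$ and sets $I_w$ with $|I_w|\le b$, all chosen without looking at $H$, such that
$$Y_0\cup Z\cup Q_J\cup Q_{I_w}\cup\rho(w)\text{ contains a conflict for every }w\in\Delta.\tag{4}$$
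Each index lies in $H$ with probability $s/t=1/(16b)$. Markov's inequality yields two bounds.

- We have $|J\cap H|\le z$, except with probability at most $1/16$.
- At least half of the $w\in\Delta$ satisfy $I_w\cap H=\emptyset$, except with probability at most $1/8$.

The four failure probabilities sum to less than one, so we can fix an outcome with no failure. Put $Z^*=Z\cup Q_{J\cap H}$. Then $Z^*\in\mathcal Z$, and $Y\cup Z^*=Y\cup Z$ is conflict-free. By (4), every $w\in\Delta$ with $I_w\cap H=\emptyset$ lies in $\mathrm{Bad}(Z^*)$. Hence $|\Delta|/2<|X|/8$.

Finally, $L$ is forced by $Y\cup Z$, which is a $(4\lambda t+t+z)$-union, and $t=O(\lambda^2z)$.

*Proof of Statement 2.* Repeat the argument with $b=r$ and $h=\lceil z'\log(3k)\rceil$, keeping the formulas for $s$ and $t$. Let $\mathcal Z$ consist of the sets of at most $z'$ arguments, so $|\mathcal Z|\le2^h$ by (1). Take $Y_0=\emptyset$, and use (F) to choose $Z\in\mathcal Z$.

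Claim 9 is not needed. A conflict has at most $r$ elements, so (4) holds with $J=\emptyset$ and $|I_w|\le r$. The remaining steps are unchanged, with $Z^*=Z$. The forcing set $Y\cup Z$ has at most $rt+z'=O(r^2z'\log k)$ elements. ∎

*Proof of Theorem 5.* Take either family in Lemma 8, and let $K$ be its cardinality. Its members force at most $K$ extensions.

Suppose $\mathrm{nai}(F)$ shatters a set $X$ of size $m\ge1$. By Lemma 8, every subset of $X$ is within distance $m/4$ of $L\cap X$ for one of these extensions $L$. A ball of radius $m/4$ contains at most $2^{5m/6}$ sets, since the binary entropy of $1/4$ is below $5/6$. Hence $2^m\le K2^{5m/6}$, so $m\le6\log K$. The Sauer–Shelah lemma and (1) give
$$\log M\le\max\{6\log K,\ n/k\}\cdot\log(3k).$$
For the first family, $\log K=O(\lambda^4z)$, and so $\log M=O(\lambda^5z)$. For the second, (1) gives $\log K=O(r^2z'\log^2k)$, and so $\log M=O(r^2z'\log^3k)$. Substituting $z$ and $z'$ proves both bounds. ∎

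The proof uses the separation of auxiliary extensions to describe $S$. Some such detour is necessary, because extensions that are individually far from all others can be much more numerous.

**Proposition 11 (⋆).** *For every odd prime $q$ there is a SETAF with $n=q^{q+1}$ and $N=n^{O(1)}$ that has at least $2^{2^{(q-1)/2}}$ naive extensions, each at distance at least $n/(2q)$ from every other naive extension.*

With $k=n/(2q)$, the quantity $(n/k)\log^6N$ is only polynomial in $q$. So Theorem 5 has no analogue that counts isolated extensions.

### 4.2 Naive Semantics at Linear Distance

When $n/k$ is small, a second argument gives a better dependence on $N$.

**Theorem 12.** *Every $k$-separated SETAF, for an integer $2\le k\le n$, satisfies*
$$\log M=O\big((n/k)^3\log N\cdot\log(2+n/\log N)\big).$$

*Proof.* We may assume $\lambda<n$, since otherwise $\log M\le n\le\lambda$. For conflict-free $Y$, let $\mathcal N(Y)$ be the family of naive $L\supseteq Y$ with $|L|\le\varphi(Y)+k/2$.

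Apply Lemma 7 with $j=\lceil(4n/k)\ln(n/\lambda)\rceil$. Here $P_0=\emptyset$, so each $L\in\mathcal N(Y)$ is forced by $Y$, a $j$-union, and at most $\lambda$ further arguments. Thus
$$|\mathcal N(Y)|\le K:=2^{\lambda j}(3n/\lambda)^\lambda,\qquad\log K=O\big((n/k)\lambda\log(2+n/\lambda)\big).$$

Let $g=\lfloor2n/k\rfloor+1$ and $p=\lceil(2n/k)\ln(2gK)\rceil$. Form independent sets $X_1,\dots,X_g$, each from $p$ independent uniform draws from $A$. Fix a naive $S$ and put $Y_i=S\cap(X_1\cup\dots\cup X_i)$.

Say that step $i\in\{0,\dots,g-1\}$ *fails* if $S\notin\mathcal N(Y_i)$ and some $L\in\mathcal N(Y_i)$ contains $Y_{i+1}$. If $S\notin\mathcal N(Y_i)$, every $L\in\mathcal N(Y_i)$ is smaller than $S$, so $|S\setminus L|\ge k/2$. The set $X_{i+1}$ misses $S\setminus L$ with probability at most $\exp(-pk/(2n))\le1/(2gK)$. Hence, with probability at least $1/2$, no step fails.

If step $i$ does not fail and $S\notin\mathcal N(Y_i)$, then $\varphi(Y_{i+1})>\varphi(Y_i)+k/2$. This cannot happen $g$ times. So, with probability at least $1/2$, we have $S\in\mathcal N(Y_i)$ for some $i<g$.

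By averaging, one choice of $X_1,\dots,X_g$ achieves this for at least half of all $S$. For that choice, every $Y_i$ is one of the at most $2^{gp}$ subsets of $X_1\cup\dots\cup X_g$. Thus $M\le2\cdot2^{gp}K$, which gives the bound. ∎

**Corollary 13.** *For all $\varepsilon,\delta>0$ there is $c>0$ such that every $\delta n$-separated SETAF with at least $2^{\varepsilon n}$ naive extensions has size at least $2^{cn}$.*

*Proof.* Put $x=(\log N)/n$ and $k=\max\{2,\lceil\delta n\rceil\}$. Theorem 12 gives $\varepsilon=O(\delta^{-3}x\log(2+1/x))$, and the right side tends to zero with $x$. ∎

A single block of Example 3(b) shows that size $2^{O(n)}$ suffices for suitable $\varepsilon$ and $\delta$. For bounded rank, the number of extensions drops further.

**Theorem 14 (⋆).** *For fixed $r$ and $\delta>0$, every $\delta n$-separated SETAF of rank at most $r$ has $n^{O(1)}$ naive extensions.*

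### 4.3 The Other Semantics

We use a variant of the standard translation of formulas into AFs. Let $\psi$ be a satisfiable CNF, and add the clause $x\lor\bar x$ for every variable $x$. The AF $F_\psi$ has one argument per literal and one per clause. Complementary literals attack each other. Each literal attacks the clauses containing it. Each clause attacks itself and all literals.

A non-empty admissible set consists of literals and must attack every clause, so it is a model of $\psi$. Conversely, every model is stable. Hence the stable, preferred, semi-stable and stage extensions are exactly the models. The admissible and complete extensions are the models together with $\emptyset$.

We also use expander codes [23]. Given $\nu$, one can construct in polynomial time a binary linear code of length $O(\nu)$ whose dimension and distance are at least $\nu$. It is defined by $O(\nu)$ parity checks of bounded size, and hence by a CNF $\chi_\nu$ with $O(\nu)$ clauses.

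**Theorem 15.** *There are $\varepsilon,\delta>0$ and arbitrarily large AFs that, for every $\sigma\in\Sigma$, are $\delta n$-separated under $\sigma$ and have at least $2^{\varepsilon n}$ many $\sigma$-extensions.*

*Proof.* The AF $F_{\chi_\nu}$ has $O(\nu)$ arguments, and $\chi_\nu$ has at least $2^\nu$ models. As sets of literals, these are at distance at least $\nu$ from each other and from $\emptyset$. ∎

These AFs have size $O(n^2)$. By Corollary 13, a SETAF on the same arguments needs size $2^{\Omega(n)}$ to have their stable extensions as its naive extensions.

## 5 Complexity of Reasoning about Minimal Diversity

**Theorem 16.** *Given a SETAF and an integer $2\le k\le n$, a deterministic algorithm running in time $2^{O((n/k)\log^7N)}$ finds two distinct naive extensions at distance less than $k$ if they exist. Otherwise it lists all naive extensions. For fixed rank, fixed $\delta>0$ and $k\ge\delta n$, polynomial time suffices.*

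*Proof.* We first show how to enlarge a non-empty list $\mathcal L$ of naive extensions. For a set $Y$, let $\mathcal L_Y$ consist of the members containing $Y$. Let $\mathrm{maj}(Y)$ be the set of arguments lying in more than half of them.

Suppose $S\notin\mathcal L$ is naive, and start from $Y=\emptyset$. While $\mathcal L_Y\ne\emptyset$ and $S\ne\mathrm{maj}(Y)$, choose $a\in S\triangle\mathrm{maj}(Y)$ and add $\rho_S(a)$ to $Y$. By (3), each step at least halves $|\mathcal L_Y|$. So some conflict-free $(\lfloor\log|\mathcal L|\rfloor+1)$-union $Y$ has $\mathcal L_Y=\emptyset$ or $\mathrm{maj}(Y)=S$.

The algorithm tries all such unions. For each, it tests $\mathrm{maj}(Y)$ and a greedy naive extension of $Y$. This finds a new extension or certifies that the list is complete. We can therefore list up to $K$ extensions in time $N^{O(\log(2K))}$.

For conflict-free $Y$, let $F_Y$ have argument set $A$ and conflicts $E\setminus Y$ for $E\in\mathcal E$. Its naive extensions are those of $F$ that contain $Y$. Its size and rank are at most those of $F$. Put $K=2^{\lceil C(n/k)\log^6N\rceil}$.

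If $F$ has at most $K$ naive extensions, list them and compare all pairs. Otherwise start from $Y=\emptyset$. Add single arguments to $Y$ for as long as some addition leaves more than $K$ naive extensions containing $Y$. The listing procedure tests this condition.

At the end, $F_Y$ has more than $K$ naive extensions. Each contains an argument outside $Y$, and each such argument lies in at most $K$ of them. So there are at most $nK$, and we list them all. By Theorem 5 applied to $F_Y$, two are at distance less than $k$. The total time is $N^{O(\log(nK))}$, as required.

For fixed rank and $\delta$, take the polynomial bound $K$ from Theorem 14. For the listing, use the theorem of Eiter and Gottlob [10] that the minimal transversals of a hypergraph of fixed rank can be enumerated in incremental polynomial time. Their complements are the naive extensions. ∎

Under a fixed set of denial constraints, the subset repairs of a database are the naive extensions of a polynomial-time constructible SETAF of bounded rank [6]. Suppose the repairs pairwise differ in at least a fixed positive fraction of all facts. Then Theorem 16 lists them in polynomial time, and so computes the consistent answers to any polynomial-time query.

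**Theorem 17 (⋆).**

1. *Under ETH, $\mathsf{Close}_{\mathrm{nai}}$ has no $2^{o(n/k)}N^{O(1)}$-time algorithm. This holds even for AFs with $k=\Theta(n^\gamma)$, for any fixed rational $0\le\gamma<1$.*
2. *There is $\delta>0$ such that, for every $\sigma\in\Sigma$, the problem $\mathsf{Close}_\sigma$ on AFs with $k\ge\delta n$ is NP-hard. Under ETH it has no $2^{o(n)}$-time algorithm.*

## 6 Conclusion

Under naive semantics, minimal diversity multiplied by the logarithm of the number of extensions is $O(n\log^6N)$, whatever the size of the attacks. Independent decisions attain this trade-off up to the polylogarithmic factor. At linear distance, deciding minimal diversity takes quasi-polynomial time for naive semantics, while it is NP-hard for the six other semantics considered.

Two questions remain. The optimal power of $\log N$ for $k$-separated frameworks lies between one and six. We also do not know whether linear separation implies $M\le N^{O(1)}$ without a bound on the rank.

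## A Complete Proof Details

### A.1 Proofs for Section 4

*Proof of Proposition 11.* We use the classical local correction of low-degree polynomials along lines [5, 7]. Let $A=\mathbb F_q^{\,q}\times\mathbb F_q$ and $\ell=(q-1)/2$. There are two kinds of conflicts:

- the pairs $\{(p,\alpha),(p,\beta)\}$ with $\alpha\ne\beta$;
- the sets of $\ell+2$ arguments at distinct collinear points whose values agree with no polynomial of degree at most $\ell$ on that line.

There are at most $q^{2q}$ lines, each supporting at most $(q+1)^q$ conflicts of the second kind. Thus $N=n^{O(1)}$.

For every polynomial $f$ of total degree at most $\ell$, its graph $S_f$ is naive. The multilinear polynomials in the first $\ell$ variables already give $q^{2^\ell}$ distinct graphs.

A naive $T\ne S_f$ contains some $(p,\beta)$ with $\beta\ne f(p)$. On each line through $p$, it contains at most $\ell$ of the $q-1$ members of $S_f$ at the other points, since $\ell+1$ of them form a conflict with $(p,\beta)$. It also omits $(p,f(p))$. Hence $|S_f\setminus T|\ge1+(q^q-1)/2\ge n/(2q)$. ∎

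*Proof of Theorem 14.* A *switch system of order $m$* consists of a set $I$ and two-element sets $P_1,\dots,P_m$, all pairwise disjoint, with the following property. For $X\subseteq\bigcup_iP_i$, the set $I\cup X$ is conflict-free exactly when $X$ contains no $P_i$.

A matching minor with $m$ edges in the family of minimal conflicts gives such a system, with $I$ the contracted set. Yolov's theorem [24, Theorem 1.5] therefore implies that, if there is no switch system of order $m+1$, then
$$M\le\sum_{j=0}^{m(2r-3)2^{r-2}}\binom{|\mathcal E|}{j}\binom r2^j.$$
Since $|\mathcal E|\le n^r$, it suffices to bound the order in terms of $r$ and $\delta$. We may assume $\delta\le1$ and $n>4/\delta$.

Call an argument $a$ *open* if it lies outside $I$ and all the pairs, and $I\cup\{a\}$ is conflict-free. We use two operations. *Absorbing* moves an open argument into $I$, provided the result is still a switch system. *Fixing* a pair moves one of its members into $I$ and discards the pair. Fixing preserves the switch property, and neither operation creates open arguments.

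A round proceeds as follows. First absorb for as long as possible. Each remaining open $a$ then has a set $X_a$ of at most $r-1$ arguments, from distinct pairs, such that $I\cup X_a\cup\{a\}$ contains a conflict. Next, independently keep each pair with probability $1/2$, and otherwise fix it with a uniformly chosen member.

Each open argument ceases to be open with probability at least $\beta=4^{1-r}$. So, with probability at least $\beta/2$, at least a $\beta/2$ fraction of them cease to be open. By Hoeffding's inequality [17], fewer than $m/4$ of the $m$ pairs survive with probability at most $\exp(-m/8)$. If $m>8\ln(2/\beta)$, some outcome therefore keeps at least a quarter of the pairs and multiplies the number of open arguments by at most $1-\beta/2$.

Let $g=\lceil(2/\beta)\ln(2/\delta)\rceil$, and suppose the initial order exceeds $4^g\cdot8\ln(2/\beta)$. After $g$ rounds, at least one pair remains and at most $\delta n/2$ arguments are open. Fix all pairs except one, say $\{u,v\}$.

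Extend $I\cup\{u\}$ and $I\cup\{v\}$ to naive extensions. These are distinct, and they differ only on $u$, $v$ and open arguments. Their distance is at most $\delta n/2+2<\delta n$, a contradiction. ∎

### A.2 Proofs for Section 5

*Proof of Theorem 17.* Let $\psi$ be a 3-CNF with $\nu\ge3$ variables and clauses in total.

*Statement 1.* The gadget follows the idea of relating edges in well-covered graphs [4]. Start with a graph whose vertices are the literals, the clauses, and two further vertices $u,v$. Join complementary literals. Join each clause to its literals and to $u$. Join $u$ to $v$.

For $k\ge3$, replace each vertex other than $u,v$ by $k$ non-adjacent copies with the same neighbourhood. Read the edges as mutual attacks. Then $n=\Theta(k\nu)$, and every naive extension contains all or none of the copies of each vertex.

Two distinct naive extensions at distance less than $k$ must therefore have the form $S\cup\{u\}$ and $S\cup\{v\}$. The first is conflict-free, so $S$ contains no clause. The second is maximal, so every clause has a literal in $S$. Thus $\psi$ is satisfiable. Conversely, a satisfying assignment gives two such extensions, at distance $2$.

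A $2^{o(n/k)}N^{O(1)}$-time algorithm would hence solve 3-SAT in time $2^{o(\nu)}$ whenever $k$ is polynomial in $\nu$. Choosing $k=\max\{3,\lceil\nu^{\gamma/(1-\gamma)}\rceil\}$ gives $k=\Theta(n^\gamma)$.

*Statement 2.* Take the code $\chi_\nu$ from Section 4.3. By Gaussian elimination, find $\nu$ coordinates on which every assignment extends to a codeword. Identify the variables of $\psi$ with distinct ones among these coordinates. With a fresh variable $y$, put
$$\psi'=\chi_\nu\land\bigwedge_{c\in\psi}(\bar y\lor c).$$
Every codeword gives a model with $y=0$. It also gives a model with $y=1$ exactly when it satisfies $\psi$.

If $\psi$ is satisfiable, $F_{\psi'}$ has two $\sigma$-extensions at distance $2$. Otherwise all its $\sigma$-extensions are pairwise at distance at least $\nu$. Since $F_{\psi'}$ has $O(\nu)$ arguments, taking $k=\nu$ proves both claims. ∎
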